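# On the Work and Depth of Greenkhorn: Mean Cost versus Root Mean Square Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn and Greenkhorn share the best known complexity bound $O(n^2\|C\|_\infty^2\log(n)\varepsilon^{-2})$ for the optimal transport (OT) problem with $n$ atoms, so this bound cannot say what greedy selection is good for. We show that the two algorithms are governed by different averages of the cost. Let $\Gamma_1$ be the mean cost and $\Gamma_2$ the root mean square of its row and column means. First, for uniform marginals, we prove that Greenkhorn with batches of $b$ rows or columns and a new rounding step needs $O((n\Gamma_1^2/b+\Gamma_2^2)\log(n)\varepsilon^{-2})$ rounds. In particular, ordinary Greenkhorn needs $O(n^2\Gamma_1^2\log(n)\varepsilon^{-2})$ operations. We also give the corresponding bound for arbitrary marginals. Second, we prove a matching lower bound for every schedule of row and column updates, every fixed regularization parameter, and a class of rounding steps that includes the standard one. Finally, we exhibit uniform measures with squared Euclidean cost on which Greenkhorn needs $O(n^2\log n)$ operations and Sinkhorn needs $\Omega(n^3\log n)$.

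## 1 Introduction

The most widely used algorithms for the optimal transport (OT) problem repeat one elementary operation: rescale a row or a column of a Gibbs kernel so that it has the prescribed sum. Sinkhorn, popularized by Cuturi (2013), alternates between all rows and all columns. Greenkhorn (Altschuler et al., 2017) rescales only the most violated one. Batch Greenkhorn (Kostic et al., 2022) interpolates between the two.

Dvurechensky et al. (2018) proved the complexity bound $O(n^2\|C\|_\infty^2\log(n)\varepsilon^{-2})$ for Sinkhorn. Lin, Ho and Jordan (2019) proved the same bound for Greenkhorn, by observing that an update never increases the $\ell_\infty$-distance to a dual solution. Luo et al. (2023) removed the perturbation of the marginals used in both analyses. Lin, Ho and Jordan offer their theorem as an explanation of the empirical advantage of Greenkhorn, and they argue that the $\ell_\infty$-norm is essential to the problem. However, equal bounds show no advantage, and a single outlier can make $\|C\|_\infty$ very large. We therefore ask: *which norm of the cost does Greenkhorn pay for, and does Sinkhorn pay for the same one?*

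Several earlier results avoid $\|C\|_\infty$. The closest is by Quanrud (2019), who obtained bounds in terms of the mean cost by reducing OT to general solvers for positive linear programs. Those bounds do not concern Sinkhorn or Greenkhorn. Léger (2021) bounded the marginal error of Sinkhorn in terms of the regularized optimal value, at the slower $\ell_1$-rate $t^{-1/2}$. He (2026) proved fast convergence of Sinkhorn when every row and column has many moderate entries, with an exponential dependence on the inverse regularization parameter. Lower bounds on the marginal error of Sinkhorn appear in Kalantari and Khachiyan (1993) and He (2026). For smooth strongly convex problems, Nutini et al. (2015) traced the advantage of greedy coordinate selection to $\ell_1$-geometry, and our results are in that spirit.

**Contributions.** Let $\Gamma_1\le\Gamma_2\le\|C\|_\infty$ be the averages in Eq. (1), let $w_{\min}$ be the smallest mass of an atom, and put $W=\min\{\Gamma_1^2/w_{\min},\,n\Gamma_2^2\}$. For uniform marginals, $W=n\Gamma_1^2$.

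1. We prove that Greenkhorn with batch size $b$ yields an $\varepsilon$-approximate plan in
$$O\left(\left(\frac Wb+\Gamma_2^2\right)\frac{\log n}{\varepsilon^2}\right)$$
rounds (Theorem 3.7). This has the form "work divided by processors, plus depth" of Brent (1974). For $b=1$, it replaces $\|C\|_\infty$ in the best known bound by $\Gamma_2$ for all marginals, and by $\Gamma_1$ for uniform marginals.

2. We prove that no schedule of updates does better in the worst case, even one that knows the solution (Theorem 4.3). The bounds match, including the logarithm, over the whole range of $W/\varepsilon^2$, $\Gamma_2^2/\varepsilon^2$ and $b$.

3. We deduce that the worst case of Sinkhorn is never better than that of Greenkhorn, up to a constant, and can be worse by a factor of order $n$ (Corollary 4.4).

To our knowledge, these are the first matching bounds for Greenkhorn as an OT algorithm. They concern row and column scaling, and we do not claim the fastest algorithm for OT. Extragradient methods need $O(n^2\|C\|_\infty\log(n)\varepsilon^{-1})$ operations (Jambulapati and Tian, 2023), which is incomparable with our bound. Much more involved flow algorithms need time $n^{2+o(1)}$ (Chen et al., 2022).

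**Organization.** Section 2 introduces the dual problem and a cost-weighted residual. Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 concludes.

**Notation.** A *line* is a row or a column. We index rows by $i$, columns by $j$, and all $2n$ lines by $k$. The vector of line sums of a matrix $X$ is $\sigma(X)\in\mathbb R^{2n}$, and matrix norms are entrywise. For a weight vector $w$, we write $w(z>t)=\sum_{k:z_k>t}w_k$. Division of vectors is entrywise. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and explicit constants are not optimized.

## 2 Problem Setup

In this section, we define the averages of the cost, recall the dual problem, and prove the properties needed later.

### 2.1 Transportation plans and average costs

Let $n\ge3$, let $C\in\mathbb R_+^{n\times n}$, and let $r,c$ be positive probability vectors. Put $w=(r,c)\in\mathbb R^{2n}$. A *plan* is a matrix $X\ge0$ with $\sigma(X)=w$. Let $X^\star$ be a plan that minimizes $\langle C,X\rangle$.

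**Definition 1.** A plan $X$ is *$\varepsilon$-approximate* if $\langle C,X\rangle\le\langle C,X^\star\rangle+\varepsilon$.

The mean costs of the lines form the vector $\gamma=(Cc,\,C^\top r)$. Define
$$\Gamma_1=\frac12\sum_kw_k\gamma_k=r^\top Cc,\qquad \Gamma_2^2=\frac12\sum_kw_k\gamma_k^2,\qquad W=\min\left\{\frac{\Gamma_1^2}{w_{\min}},\,n\Gamma_2^2\right\}.\tag{1}$$
Since $w_k\gamma_k\le\Gamma_1\le\Gamma_2$ and $w_{\min}\le1/n$, we have
$$\max\{\Gamma_2^2,\,n\Gamma_1^2\}\le W\le n\Gamma_2^2.\tag{2}$$
We assume $0<\varepsilon\le\Gamma_1$, because otherwise $rc^\top$ is already $\varepsilon$-approximate.

### 2.2 The regularized dual and its updates

For $\eta>0$ and $x=(u,v)\in\mathbb R^{2n}$, let
$$B(x)_{ij}=r_ic_je^{u_i+v_j-C_{ij}/\eta},\qquad f(x)=\|B(x)\|_1-w^\top x.$$
Both are invariant under the shifts $(u+t\mathbf 1,v-t\mathbf 1)$. We call $x$ *balanced* if $r^\top u=c^\top v$. By Sinkhorn's theorem, $f$ has a balanced minimizer $x^\star$, and $B^\star=B(x^\star)$ is a plan. With $\psi(z)=e^z-1-z\ge0$, the dual gap is
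$$\delta(x):=f(x)-f(x^\star)=\sum_{i,j}B^\star_{ij}\,\psi\left(\log\frac{B(x)_{ij}}{B^\star_{ij}}\right).\tag{3}$$

Write $\sigma_k=\sigma_k(B(x))$. The *update* of line $k$ adds $\log(w_k/\sigma_k)$ to $x_k$. It decreases $f$ by exactly
$$\rho_k=\sigma_k-w_k+w_k\log(w_k/\sigma_k).$$
As in Luo et al. (2023), we start from $B(0)$. We call $x$ *reachable* if some finite sequence of updates leads from $0$ to $x$. Every reachable point satisfies $f(x)\le f(0)\le1$.

We measure the relative error of a line by
$$h_k=\frac{|\sigma_k-w_k|}{\bar w_k}\in[0,1),\qquad\text{where }\bar w_k=\max\{w_k,\sigma_k\}.$$
Since $\rho_k$ is a Bregman divergence of $t\log t$, whose second derivative is $1/t$, we have
$$\rho_k\ge\tfrac12\bar w_kh_k^2.\tag{4}$$

### 2.3 Properties of the dual problem

The first lemma collects elementary facts. Part (a) is the observation of Lin, Ho and Jordan (2019), stated for two arbitrary points.

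**Lemma 2.1.** *For every $\eta>0$, the following hold.*

*(a) The update of a fixed line is nonexpansive in the $\ell_\infty$-norm.*

*(b) Every reachable $x$ satisfies $\|B(x)\|_1\le2$.*

*(c) $\delta(0)\le\min\{\Gamma_1/\eta,\ \langle C,X^\star\rangle/\eta+\log n\}$.*

*Proof.* (a) The new value of $u_i$ is $-\log\sum_jc_je^{v_j-C_{ij}/\eta}$, which is 1-Lipschitz in $v$ for the $\ell_\infty$-norm. Columns are symmetric.

(b) An update of line $k$ removes the error $|\sigma_k-w_k|$ and changes the other line sums by that amount in total. Hence $\|\sigma-w\|_1$ never increases. Initially it is at most 2, so $2\|B(x)\|_1=\|\sigma\|_1\le4$.

(c) For a plan $X$, sum the inequalities $B^\star_{ij}-X_{ij}+X_{ij}\log(X_{ij}/B^\star_{ij})\ge0$ to get
$$1-f(x^\star)\le\frac{\langle C,X\rangle}\eta+\sum_{i,j}X_{ij}\log\frac{X_{ij}}{r_ic_j}.$$
The last sum vanishes for $X=rc^\top$. For $X=X^\star$ it is at most $\sum_ir_i\log(1/r_i)\le\log n$. Finally, $f(0)\le1$. ∎

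From here to the end of Section 3, assume $\eta\le\Gamma_1/3$. Define the *price* of a line and its tail function by
$$d_k=\gamma_k+\Gamma_1,\qquad G(t)=w(d/\eta>t).$$
The next lemma replaces the usual $\ell_\infty$-bound on the dual variables by a bound on their distribution. Its first step is a standard use of Jensen's inequality (see, e.g., Nutz, 2021).

**Lemma 2.2.** *Let $x$ be balanced with $f(x)\le1$, and put $\beta=\bar w(h>1/2)$. Then, for all $t\geq0$,*
$$w(|x|>t)\le9G(t)+5\beta.$$
*In particular, $w(|x^\star|>t)\le9G(t)$.*

*Proof.* Call line $k$ *good* if $h_k\le1/2$, that is, if $w_k/2\le\sigma_k\le2w_k$. The hypotheses give $r^\top u=c^\top v\ge-1/2$. By Jensen's inequality, $\log(\sigma_k/w_k)\ge x_k-1/2-\gamma_k/\eta$. Since $d_k/\eta\ge\gamma_k/\eta+3$, every good line satisfies
$$x_k\le\gamma_k/\eta+\tfrac12+\log2\le d_k/\eta-\log4.\tag{5}$$
Thus the good lines with $x_k>t$ have weight at most $G(t)$.

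Let $i$ be a good row with $u_i<-t$. Since $C\ge0$, the columns with $v_j\le t-\log4$ contribute at most $r_i/4$ to its sum. The remaining columns therefore contribute at least $r_i/4$. By Eq. (5), each remaining column that is good satisfies $d_j/\eta>t$, and its sum is at most $2c_j$.

Sum over these rows, and repeat with rows and columns exchanged. The good lines with $x_k<-t$ have weight at most $4(2G(t)+\beta)$. The lines that are not good have weight at most $\beta$. Adding the three bounds proves the claim. At $x^\star$ we have $\beta=0$. ∎

Earlier analyses charge every unit of marginal error the price $\|C\|_\infty$. We instead pair the largest relative errors with the largest prices. The *weighted residual* of $x$ is
$$\mathcal E(x)=\int_0^\infty\!\!\int_0^1\min\{w(d>t),\ \bar w(h>\alpha)\}\,d\alpha\,dt.\tag{6}$$
Part (a) below is a form of the Hardy–Littlewood rearrangement inequality.

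**Lemma 2.3.** *(a) If $\pi\in\mathbb R_+^{2n\times2n}$ satisfies $\pi\mathbf 1\le w$ and $\pi^\top\mathbf 1\le\bar w$, then $d^\top\pi h\le\mathcal E(x)$.*

*(b) For every set $S$ of lines, with $\max\emptyset=0$,*
$$\mathcal E(x)\le\sqrt8\,\Gamma_2\Big(\sum_{k\in S}\bar w_kh_k^2\Big)^{1/2}+4\Gamma_1\max_{k\notin S}h_k.$$

*Proof.* (a) The number $d^\top\pi h$ is the integral over $(t,\alpha)$ of the $\pi$-mass of $\{(k,k'):d_k>t,\ h_{k'}>\alpha\}$. This mass is at most the integrand of Eq. (6).

(b) Split $\bar w(h>\alpha)$ into the contributions of $S$ and of its complement, and use the subadditivity of $z\mapsto\min\{w(d>t),z\}$. The complement contributes at most $(w^\top d)\max_{k\notin S}h_k$, and $w^\top d=4\Gamma_1$.

The contribution of $S$ equals $\int_0^\infty d^\downarrow h_S^\downarrow$. Here $d^\downarrow$ is the decreasing rearrangement of $d$ with respect to $w$, and $h_S^\downarrow$ is that of $h\mathbf 1_S$ with respect to $\bar w$. Apply the Cauchy–Schwarz inequality and $\sum_kw_kd_k^2\le2(\Gamma_2+\Gamma_1)^2\le8\Gamma_2^2$. ∎

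## 3 Greenkhorn with Arbitrary Batch Size

In this section, we show that $\mathcal E$ controls the dual gap and the rounding error, and that the progress of a greedy round controls $\mathcal E$.

Fix $b\in\{1,\dots,n\}$ and put $\Lambda=W/b+\Gamma_2^2$. A *batch* is a set of $b$ rows or a set of $b$ columns. Let $g(x)$ be the largest value of $\sum_{k\in S}\rho_k$ over all batches $S$. Updates within a batch do not interact, so the best batch decreases $f$ by $g(x)$.

> **Algorithm 1:** Greenkhorn$(C,\eta,r,c,b,\tau)$
>
> **Input:** $x=0$.
>
> **While** $g(x)>\tau$: update all lines of a batch that attains $g(x)$.
>
> **Output:** $x$.

The case $b=1$ is Greenkhorn, and the case $b=n$ is Sinkhorn. If the line sums are maintained, a round costs $O(bn)$ arithmetic operations.

The rounding step of Altschuler et al. (2017) can place all the missing mass on one expensive entry. We spread the deficit of each line along the opposite marginal, so that it is charged the mean cost of that line.

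> **Algorithm 2:** Approximating OT by Algorithm 1
>
> **Input:** $\eta=\varepsilon/(4\log n)$ and $\tau=\varepsilon^2/(4096\Lambda)$.
>
> **Step 1:** Compute $x$ by Algorithm 1.
>
> **Step 2:** Set $F_{ij}=B(x)_{ij}\,(w_i/\bar w_i)(w_j/\bar w_j)$ and $e=(e^r,e^c)=w-\sigma(F)$.
>
> **Output:** $\hat X=\big(F+e^rc^\top+r(e^c)^\top\big)/(2-\|F\|_1)$.

This choice of $\eta$ satisfies $\eta\le\Gamma_1/3$.

### 3.1 Complexity analysis: the dual gap

Lemma 2.2 leaves a set of lines of weight $O(\beta)$ uncontrolled, and their dual variables may be very large. To handle them, we compare the trajectory with a second one that starts from a truncation of $x^\star$. This use of truncation is borrowed from real interpolation theory.

Write $[z]_s=\max\{-s,\min\{z,s\}\}$. This function is odd, nondecreasing and 1-Lipschitz, so
$$[z]_s+[z']_s\ \text{ lies between }0\text{ and }z+z'.\tag{7}$$

**Lemma 3.1.** *For every reachable $x$ and every $s>0$, there is a point $y$ with*
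$$\|y-x\|_\infty\le s,\qquad \delta(y)\le9G(s)+9\int_s^\infty G(t)\,dt.$$

*Proof.* Let $y^0=[x^\star]_s$. By Eq. (7), $B(y^0)_{ij}$ lies between $B(0)_{ij}\le r_ic_j$ and $B^\star_{ij}$. It equals $B^\star_{ij}$ unless one of its two lines was truncated. Hence $\|B(y^0)\|_1\le1+w(|x^\star|>s)$, and
$$\delta(y^0)\le w(|x^\star|>s)+\sum_kw_k(|x_k^\star|-s)_+\le9G(s)+9\int_s^\infty G(t)\,dt$$
by Lemma 2.2. Apply to $y^0$ the sequence of updates that leads from $0$ to $x$, and call the result $y$. Updates do not increase $f$, and Lemma 2.1(a) gives $\|y-x\|_\infty\le\|y^0\|_\infty\le s$. ∎

The following error bound is the main technical result. It holds for every order of updates.

**Theorem 3.2.** *Every reachable $x$ satisfies $\delta(x)\le510\,\mathcal E(x)/\eta$.*

*Proof.* Put $\beta=\bar w(h>1/2)$. Restricting Eq. (6) to $\alpha\le1/2$ gives
$$\int_0^\infty\min\{G(t),\beta\}\,dt\le2\mathcal E/\eta.\tag{8}$$
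If $\beta\ge2$, the left side is $4\Gamma_1/\eta$, and Lemma 2.1(c) finishes the proof.

Otherwise, let $s=2\min\{t\ge0:G(t)\le\beta\}$. Since $G(t)=2$ for $t<3$, we have $s\ge6$. Eq. (8) becomes
$$s\beta+2\int_{s/2}^\infty G(t)\,dt\le4\mathcal E/\eta.\tag{9}$$

Let $\xi$ be the balanced shift of $x$ minus $x^\star$, so that $\xi_i+\xi_j=\log(B(x)_{ij}/B^\star_{ij})$. Lemma 2.2 gives $w(|\xi|>t)\le18G(t/2)+5\beta$. Since $\bar w_k\le2w_k$ on good lines,
$$\bar w(|\xi|>t)\le36G(t/2)+11\beta\le\begin{cases}47G(t/2),&t<s,\\47\beta,&t=s.\end{cases}\tag{10}$$
Call an entry $(i,j)$ *near* if $|\xi_i|\le s$ and $|\xi_j|\le s$, and *far* otherwise. We bound the two parts of Eq. (3) separately.

*Near entries.* Let $\zeta=[\xi]_s$. Convexity gives $\psi(z)\le z(e^z-1)$. By Eq. (7), the product $(e^{\xi_i+\xi_j}-1)(\zeta_i+\zeta_j)$ is nonnegative for every entry. Hence the near entries contribute at most
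$$\sum_{i,j}(B(x)_{ij}-B^\star_{ij})(\zeta_i+\zeta_j)=\sum_k(\sigma_k-w_k)\zeta_k\le\sum_k\bar w_kh_k|\zeta_k|.$$
By Eq. (10), the last sum is
$$\int_0^s\!\!\int_0^1\bar w(|\xi|>t,\ h>\alpha)\,d\alpha\,dt\le\int_0^s\!\!\int_0^1\min\{47G(t/2),\bar w(h>\alpha)\}\,d\alpha\,dt\le\frac{94\mathcal E}\eta.$$

*Far entries.* Take $y$ from Lemma 3.1. For a fixed entry, put $z=\xi_i+\xi_j$ and $z'=\log(B(y)_{ij}/B^\star_{ij})$. Then $|z-z'|\le2s$, so
$$\psi(z)\le e^z+2s+\psi(z').$$
Each of $B(x)$ and $B^\star$ has mass at most $\bar w(|\xi|>s)\le47\beta$ on the far entries. Using $G(s)\le\beta$, $s\ge6$ and Eq. (9), these entries contribute at most
$$47(1+2s)\beta+\delta(y)\le(94s+56)\beta+9\int_s^\infty G\le104\Big(s\beta+2\int_{s/2}^\infty G\Big)\le\frac{416\mathcal E}\eta.$$
Adding the two contributions proves the theorem. ∎

### 3.2 Complexity analysis: the number of rounds

Greedy selection enters only through the next lemma. It bounds the error uniformly outside the best batches, and a uniform error is charged only the mean price.

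**Lemma 3.3.** *Every $x$ satisfies $\mathcal E(x)^2\le64\Lambda\,g(x)$.*

*Proof.* Let $S$ consist of the $b$ rows and the $b$ columns with the largest $\rho_k$. Then $\sum_{k\in S}\rho_k\le2g$, and $\rho_k\le g/b$ for $k\notin S$. Eq. (4) and Lemma 2.3(b) give
$$\mathcal E\le\sqrt{32g}\left(\Gamma_2+\frac{\Gamma_1}{\sqrt{bw_{\min}}}\right),\qquad\text{so}\qquad\mathcal E^2\le64g\left(\Gamma_2^2+\frac{\Gamma_1^2}{bw_{\min}}\right).$$
Next let $S$ be the set of all lines. Since $\sum_k\rho_k\le2ng/b$, the same two results give $\mathcal E^2\le32g\,n\Gamma_2^2/b$. The smaller of the two bounds is at most $64\Lambda g$. ∎

**Theorem 3.4.** *Algorithm 1 stops after at most $1+8160\,\eta^{-1}\sqrt{\Lambda/\tau}$ rounds.*

*Proof.* We use the switching argument of Dvurechensky et al. (2018). Let $\delta_t$ be the gap after $t$ rounds, and put $A=64\Lambda(510/\eta)^2$. Theorem 3.2 and Lemma 3.3 give $\delta_t-\delta_{t+1}\ge\delta_t^2/A$. Thus $1/\delta_t$ grows by at least $1/A$ per round, and $\delta_t\le A/t$.

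Every executed round also decreases the gap by more than $\tau$. For each integer $t\ge1$, the number of rounds is therefore at most $t+A/(t\tau)$. Take $t=\lceil\sqrt{A/\tau}\rceil$. ∎

For uniform marginals, take $b=1$ and $\tau=(\varepsilon')^2/(2n)$. By Eq. (4), Greenkhorn then brings *every* line to relative error $\varepsilon'\le 1$ within $O(n\Gamma_1/(\eta\varepsilon'))$ updates. The corresponding theorem of Lin, Ho and Jordan (2019) controls the $\ell_1$-error and has $\|C\|_\infty$ in place of $\Gamma_1$.

### 3.3 Complexity analysis: the rounding error

**Lemma 3.5.** *Let $0\le w'=(r',c')\le w$ with $\|r'\|_1=\|c'\|_1=M>0$. Let $F\ge0$ satisfy $e=(e^r,e^c):=w'-\sigma(F)\ge0$. Then*
$$Y=\frac{MF+e^r(c')^\top+r'(e^c)^\top}{2M-\|F\|_1}$$
*satisfies $\sigma(Y)=w'$ and $\langle C,Y\rangle\le\langle C,F\rangle+\gamma^\top e/M$.*

*Proof.* The row sums of the numerator are $M(r'-e^r)+Me^r+(M-\|F\|_1)r'=(2M-\|F\|_1)r'$. Columns are symmetric. For the cost, use $r'\le r$, $c'\le c$ and $2M-\|F\|_1\ge M$. ∎

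**Lemma 3.6.** *If $\mathcal E(x)\le\Gamma_1/2$, then $\hat X$ in Algorithm 2 is a plan, and*
$$\langle C,\hat X\rangle\le\langle C,X^\star\rangle+\eta\log n+6\mathcal E(x).$$

*Proof.* Write $B=B(x)$. For an $n\times n$ matrix $Z$, let $\widetilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$.

Step 2 ensures $e\ge0$. Both $w_k/\bar w_k$ and $\sigma_k/\bar w_k$ are at least $1-h_k$, so
$$\sigma_i(F)\ge\frac{w_i}{\bar w_i}\sum_jB_{ij}(1-h_j)\ge w_i(1-h_i)-\frac{w_i}{\bar w_i}\sum_jB_{ij}h_j,$$
and likewise for columns. Hence $e\le\pi h$, where $\pi=\operatorname{diag}(w)+\operatorname{diag}(w/\bar w)\widetilde B$. This matrix satisfies $\pi\mathbf 1\le2w$ and $\pi^\top\mathbf 1\le2\bar w$. Lemma 2.3(a) gives $d^\top e\le2\mathcal E$. By Lemma 3.5 with $w'=w$, the matrix $\hat X$ is a plan and
$$\langle C,\hat X\rangle\le\langle C,F\rangle+2\mathcal E.\tag{11}$$
Since $d_k\ge\Gamma_1$, we also have $M:=\|F\|_1=1-\|e\|_1/2\ge1-\mathcal E/\Gamma_1\ge1/2$.

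Following Altschuler et al. (2017), we next round $X^\star$ to the line sums $w'=\sigma(F)$. Put $z=e/w$ and $F'_{ij}=X^\star_{ij}(1-z_i)(1-z_j)$. The deficit $e'=w'-\sigma(F')$ satisfies
$$0\le e'\le\widetilde{X^\star}z\le\pi'h,\qquad\text{where }\pi'=\widetilde{X^\star}\operatorname{diag}(w)^{-1}\pi.$$
Because $X^\star$ is a plan, $\pi'\mathbf 1\le2w$ and $(\pi')^\top\mathbf 1\le2\bar w$. Thus $d^\top e'\le2\mathcal E$. Lemma 3.5 provides $Y\ge0$ with $\sigma(Y)=\sigma(F)$ and
$$\langle C,Y\rangle\le\langle C,X^\star\rangle+4\mathcal E.\tag{12}$$

Finally, $F$ is a diagonal scaling of $e^{-C/\eta}$. It therefore minimizes $\langle C,Z\rangle+\eta\sum_{i,j}Z_{ij}\log(Z_{ij}/r'_i)$ among nonnegative matrices with line sums $w'$. For all such matrices the last sum lies in $[-\log n,0]$. Hence $\langle C,F\rangle\le\langle C,Y\rangle+\eta\log n$. Combine this with Eqs. (11) and (12). ∎

**Theorem 3.7.** *For every $b\in\{1,\dots,n\}$, Algorithm 2 returns an $\varepsilon$-approximate plan after*
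$$O\left(\left(\frac Wb+\Gamma_2^2\right)\frac{\log n}{\varepsilon^2}\right)$$
*rounds and $O(n(W+b\Gamma_2^2)\log(n)\varepsilon^{-2})$ arithmetic operations. In particular, Greenkhorn needs $O(n^2\Gamma_2^2\log(n)\varepsilon^{-2})$ operations for arbitrary marginals, and $O(n^2\Gamma_1^2\log(n)\varepsilon^{-2})$ operations when $w_{\min}=\Omega(1/n)$.*

*Proof.* At termination, Lemma 3.3 gives $\mathcal E\le\sqrt{64\Lambda\tau}=\varepsilon/8$. By Lemma 3.6, the error is at most $\varepsilon/4+6\varepsilon/8=\varepsilon$. Theorem 3.4 bounds the number of rounds by $O(\Lambda\log(n)\varepsilon^{-2})$, and each round costs $O(bn)$. Initialization and rounding cost $O(n^2)$, which is absorbed because $W\ge n\varepsilon^2$. For $b=1$, use $\Gamma_2^2\le W$. ∎

**Remark 3.8.** The choice $b=\lceil W/\Gamma_2^2\rceil$ gives $O(W\log(n)\varepsilon^{-2})$ updates in $O(\Gamma_2^2\log(n)\varepsilon^{-2})$ rounds. One batch size, computable from the input, thus attains both the work bound of Greenkhorn and the depth bound of Sinkhorn.

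**Remark 3.9.** Consider uniform measures on i.i.d. samples from two distributions with finite $p$-th moments, and let the cost be the $p$-th power of the Euclidean distance. By the law of large numbers, $\Gamma_1$ is almost surely bounded in $n$. Greenkhorn thus runs in $O(n^2\log n)$ operations at fixed accuracy, with a constant depending on that bound, under only the moment condition that defines the Wasserstein space. Under the same condition, $\|C\|_\infty$ can grow almost linearly in $n$.

## 4 Lower Bounds for All Schedules

In this section, we show that both terms of Theorem 3.7 are necessary.

A *$b$-schedule* fixes any $\eta>0$, starts from $x=0$, and updates at most $b$ distinct lines per round, in any order. All choices may depend on the whole instance. Some restriction on the final rounding is needed, since an unrestricted rounding step could solve OT by itself.

**Definition 2.** A *completion* of $B$ is a plan $X=F+Z^1+Z^2$, where $0\le F\le B$ and $Z^1,Z^2$ are nonnegative matrices of rank at most one.

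The rounding step of Altschuler et al. (2017) and that of Algorithm 2 both produce completions.

### 4.1 Construction

Fix $n\ge10^4$ and $\varepsilon>0$. Choose an integer $1\le m\le n/18$ and real numbers $0<\ell\le m$ and $0<\omega\le1/n$. We place the rows and columns at *sites*.

- There are three pairs of outlying sites $(P_a,Q_a)$, $a=1,2,3$. Site $P_a$ holds $m$ columns of mass $\omega$ each, and $m+\lfloor\ell\rfloor$ equal rows of total mass $(m+\ell)\omega$. Site $Q_a$ is the same with rows and columns exchanged.
- Each of the remaining $n-3(2m+\lfloor\ell\rfloor)\ge n/2$ rows shares its own *bulk* site with one column. The bulk sites divide the remaining mass equally.

The outlying mass on each side is $\mu=3(2m+\ell)\omega\le1/2$. Each bulk line has mass between $1/(2n)$ and $2/n$. If $\omega=1/n$ and $\ell$ is an integer, both marginals are uniform.

Put $J=1/(\ell\omega)\ge18$ and $H=64J\varepsilon$. The cost is

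- $0$ within a site,
- $4\varepsilon$ between distinct bulk sites,
- $H$ between $P_a$ and $Q_a$,
- $2H$ in all other cases.

This is an ultrametric on the sites, hence a tree metric. It is also a squared Euclidean distance, as one sees by using one coordinate for each edge of the tree.

Outlying lines have $H\le\gamma_k\le2H$, and bulk lines have $\gamma_k\le4\varepsilon+2H\mu\le3H\mu$. Also $\mu=\Theta(m\omega)$ and $w_{\min}=\Theta(\omega)$. Therefore
$$\frac{\Gamma_1}\varepsilon=\Theta\Big(\frac m\ell\Big),\qquad\frac{\Gamma_2^2}{\varepsilon^2}=\Theta\Big(\frac m{\ell^2\omega}\Big),\qquad\frac W{\varepsilon^2}=\Theta\Big(\frac{m^2}{\ell^2\omega}\Big).\tag{13}$$

Write $X(P,Q)$ for the mass of $X$ on the rows at $P$ and the columns at $Q$. Let $\operatorname{tr}_0X=\sum_{i\text{ bulk}}X_{ii}$ be the mass that stays at its bulk site. For a plan $X$, let $y_a$ be the mass sent from $P_a$ to sites other than $P_a$ and $Q_a$. Mass balance at $P_a$ gives $X(P_a,Q_a)+y_a\ge1/J$, so
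$$\langle C,X\rangle\ge192\varepsilon+H\sum_ay_a+4\varepsilon(1-\mu-\operatorname{tr}_0X).$$
Moving only the excess from each $P_a$ to $Q_a$ costs $192\varepsilon$, which is thus the optimal value. Every $\varepsilon$-approximate plan consequently satisfies
$$y_a\le\frac1{64J},\qquad X(P_a,Q_a)\ge\frac{63}{64J},\qquad\operatorname{tr}_0X\ge\frac14.\tag{14}$$

### 4.2 Technical lemmas

In both lemmas, $x$ is reachable and $B=B(x)$ has an $\varepsilon$-approximate completion $X=F+Z^1+Z^2$. The bulk forces $\eta$ to be small, and the outliers then force many dual variables to travel far.

**Lemma 4.1.** *We have $\eta<8\varepsilon/\log n$.*

*Proof.* Otherwise $e^{4\varepsilon/\eta}\le\sqrt n$. For bulk sites $i$ and $j$, this gives
$$\sqrt{B_{ii}B_{jj}}\le\sqrt n\sqrt{B_{ij}B_{ji}}\le\frac{\sqrt n}2(B_{ij}+B_{ji}).$$
Summing over the bulk and using Lemma 2.1(b), we get $(\sum_i\sqrt{B_{ii}})^2\le2\sqrt n$. For $Z\in\{Z^1,Z^2\}$, the rank condition and the Cauchy–Schwarz inequality give $(\sum_i\sqrt{Z_{ii}})^2\le\|Z\|_1\le1$. Since $X_{ii}\le2/n$,
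$$\operatorname{tr}_0X\le\sqrt{2/n}\sum_{i\text{ bulk}}\sqrt{X_{ii}}\le\sqrt{2/n}\,\big(\sqrt2\,n^{1/4}+2\big)<\frac14.$$
This contradicts Eq. (14). ∎

**Lemma 4.2.** *For some $a$, the set $S$ formed by the $m$ rows at $Q_a$ and the $m$ columns at $P_a$ satisfies $\sum_{k\in S}x_k\le-mH/(2\eta)$.*

*Proof.* For $Z\in\{Z^1,Z^2\}$ and $a\ne a'$, the rank condition and Eq. (14) give
$$Z(P_a,Q_a)Z(P_{a'},Q_{a'})=Z(P_a,Q_{a'})Z(P_{a'},Q_a)\le y_ay_{a'}\le(64J)^{-2}.$$
So each of $Z^1,Z^2$ has mass above $1/(64J)$ on at most one of the three pairs. Some pair $(P,Q)$ is left over, and by Eq. (14) it satisfies $B(P,Q)\ge F(P,Q)\ge1/(2J)$.

Let $U_P=\sum_{i\text{ at }P}r_ie^{u_i}$ and $V_P=\sum_{j\text{ at }P}c_je^{v_j}$, and define $U_Q,V_Q$ likewise. Then
$$B(P,P)=U_PV_P,\qquad B(Q,Q)=U_QV_Q,\qquad B(P,Q)=U_PV_Qe^{-H/\eta}.$$
Lemma 2.1(b) implies $B(P,P)B(Q,Q)\le1$. For every row $i$ at $Q$ and column $j$ at $P$, it follows that
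$$\omega^2e^{u_i+v_j}\le U_QV_P=\frac{B(P,P)B(Q,Q)}{B(P,Q)}e^{-H/\eta}\le2Je^{-H/\eta}.$$

Now $\log(1/\omega)=\log\ell+\log J\le\log n+J-1\le J\log n$, and $\log(2J)\le J$. Hence $\log(2J/\omega^2)\le3J\log n$. Lemma 4.1 gives $H/\eta>8J\log n$, so $u_i+v_j\le-H/(2\eta)$. Sum this over a matching between the rows and the columns of $S$. ∎

### 4.3 Main results

**Theorem 4.3.** *On the instance of Section 4.1, suppose that a $b$-schedule reaches a matrix with an $\varepsilon$-approximate completion. Then its number of rounds is at least*
$$\frac{m^2\log n}{4\ell^2\omega\min\{b,2m\}}=\Omega\left(\left(\frac Wb+\Gamma_2^2\right)\frac{\log n}{\varepsilon^2}\right).$$

*Proof.* Take $S$ from Lemma 4.2. Suppose that $T$ updates lower a coordinate in $S$, by the amounts $s_1,\dots,s_T>0$. Then $\sum_ts_t\ge mH/(2\eta)$.

The $t$-th such update decreases $f$ by $\omega\psi(s_t)\ge\omega s_t^2/2$, and no update increases $f$. Lemmas 2.1(c) and 4.1 give
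$$\frac\omega2\sum_ts_t^2\le\delta(0)\le\frac{192\varepsilon}\eta+\log n\le\frac{200\varepsilon}\eta.$$
By the Cauchy–Schwarz inequality and Lemma 4.1,
$$T\ge\frac{(\sum_ts_t)^2}{\sum_ts_t^2}\ge\frac{m^2H^2\omega}{1600\,\varepsilon\eta}\ge\frac{m^2H^2\omega\log n}{12800\,\varepsilon^2}\ge\frac{m^2\log n}{4\ell^2\omega}.$$
A round contains at most $\min\{b,2m\}$ updates of lines in $S$. This proves the explicit bound, and Eq. (13) gives its order. ∎

By Eq. (2), every instance with $\varepsilon\le\Gamma_1$ has $1\le W/\Gamma_2^2\le n$ and $W/\varepsilon^2\ge n$. With $\omega=1/n$, our instances have $W/\Gamma_2^2=\Theta(m)$ and $W/\varepsilon^2=\Theta(nm^2/\ell^2)$. They therefore realize every possible pair of values up to constants, and Theorem 3.7 is tight throughout.

In particular, the worst-case numbers of updates are $\Theta(W\log(n)\varepsilon^{-2})$ for Greenkhorn and $\Theta(n\Gamma_2^2\log(n)\varepsilon^{-2})$ for Sinkhorn. Their ratio is of order $n\Gamma_2^2/W\in[1,n]$, and nine outliers on each side suffice to attain the upper end.

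**Corollary 4.4.** *For every $n\ge10^4$, there are uniform measures on $n$ atoms, a squared Euclidean cost and a tolerance $\varepsilon=\Theta(\Gamma_1)$ with the following properties. Algorithm 2 with $b=1$ finds an $\varepsilon$-approximate plan with $O(n\log n)$ updates. Sinkhorn needs at least $\frac14n^2\log n$ updates, for every $\eta$ and every completion.*

*Proof.* Take $m=\ell=1$ and $\omega=1/n$. Apply Theorem 3.7 with $b=1$ and Theorem 4.3 with $b=n$. A round of Sinkhorn meets $S$ in only one line, so the last step of that proof gives at least $\frac14n\log n$ rounds of $n$ updates each. ∎

**Remark 4.5.** The mean-cost bound needs a condition on the marginals. Take $\ell=m$ and let $\omega\to0$. Then $\Gamma_1/\varepsilon$ stays bounded, while every schedule needs at least $\log(n)/(4\omega)$ updates. For arbitrary marginals, no schedule has a guarantee in terms of $n$ and $\Gamma_1/\varepsilon$ alone, in contrast to the solvers of Quanrud (2019).

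## 5 Conclusion

We determined the worst-case cost of approximating OT by row and column updates at a fixed regularization parameter. For uniform marginals, the mean cost governs the number of updates and the root mean square cost governs the number of rounds. Greedy selection is optimal for every batch size, while Sinkhorn can lose a factor of order $n$.

Two questions remain open. The lower bound does not cover schedules that decrease $\eta$ during the run, and we do not know whether such a schedule lets Sinkhorn attain the mean-cost bound. Our analysis is also purely theoretical and has large constants, so the practical value of the batch size in Remark 3.8 remains to be tested.
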